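\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}
\usepackage{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\F}{F}
\DeclareMathOperator{\T}{T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Prob}{Prob}
\def\bc{\pmb{c}}
\def\be{\pmb{e}}
\def\bff{\pmb{f}}
\def\bg{\pmb{g}}
\def\bp{\pmb{p}}
\def\bu{\pmb{u}}
\def\bw{\pmb{w}}
\def\bbC{\mathbb{C}}
\def\bbD{\mathbb{D}}
\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\bbT{\mathbb{T}}
\def\scrD{\mathscr{D}}
\def\scrH{\mathscr{H}}
\def\scrK{\mathscr{K}}
\def\scrR{\mathscr{R}}
\def\scrY{\mathscr{Y}}
\def\wtd{\widetilde}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
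\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Common Denominators from Sketches of Matrix-Valued Functions: Construction, Error Bounds and the Optimal Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many poles it costs to make all entries of a matrix-valued function share one denominator. Let $F$ be continuous on an arbitrary continuum in the plane, and call a vector of $k$ linear combinations of its entries a sketch. We prove that if every normalized sketch can be approximated uniformly within $\epsilon$ with a common denominator of degree $d$, then $F$ can be approximated with a common denominator of degree $d+\lfloor d/k\rfloor$, within $\epsilon$ times a polynomial in $d$. The bound does not depend on the matrix size, the matrix norm or the continuum. In the Frobenius norm one Gaussian sketch is enough: with high probability, the poles of any approximant that meets a prescribed tolerance on the sketch, completed by at most $\lfloor d/k\rfloor$ explicit extra poles, serve for all of $F$. For this statement the number $d+\lfloor d/k\rfloor$ cannot be lowered even by one, on any continuum. For the deterministic statement, the factor $1+1/k$ is optimal already for functions with $k+1$ entries.
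\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Rational approximants whose entries have the same poles are standard in the fitting of frequency responses \cite{guse:1999,gogu:2021} and in the linearization of nonlinear eigenvalue problems \cite{limp:2022,gukv:2024}. The matrices in these problems can have millions of entries, and yet a single denominator of modest degree often serves all of them. This paper compares the degree that the whole matrix needs with the degree that a few combinations of its entries need.

Let $\scrD\subset\bbC$ be a continuum, that is, a compact connected set with more than one point, and let $F:\scrD\to\bbC^{s\times t}$ be continuous. With $\|F\|_{\scrD}:=\sup_{x\in\scrD}\|F(x)\|_{\F}$, we consider the minimax error
\begin{equation}\label{eq:minimax}
E_d(F):=\inf\left\{\|F-P/q\|_{\scrD}\ :\ P=[p_{ij}],\ p_{ij}\in\bbP_d,\ 0\not\equiv q\in\bbP_d\right\},
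\end{equation}
where $\bbP_d$ consists of the polynomials of degree at most $d$. Any such $P/q$ is said to be \emph{of degree $d$}. The discrete form of \eqref{eq:minimax} was introduced in \cite{zhzz:2025}. Zhang and Zhang \cite{zhzh:2026} developed its theory on general compact sets, with optimality conditions of Kolmogorov and Ruttan type. In their notation, $E_d(F)^2=\eta_{\infty,\scrD}$ with all $n_{ij}=d$, and the infimum is attained by \cite[Theorem 2.1]{zhzh:2026}. We use the following terms.
\begin{itemize}
\item A \emph{sketch of width $k$} is a function $SF:\scrD\to\bbC^k$, where $S:\bbC^{s\times t}\to\bbC^k$ is linear. Its components are \emph{probes}. We call $S$ \emph{Gaussian} if its $kst$ coefficients are independent standard complex Gaussian variables.
\item A \emph{pole set} $Z$ is a finite multiset in $\overline{\bbC}\setminus\scrD$, and $|Z|$ is its size. The scalar rational functions with poles only in $Z$, of at most the given multiplicities, form a space $\scrR_Z$ of dimension $|Z|+1$.
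\item $E(F;Z)$ is the minimum of $\|F-R\|_{\scrD}$ over all $R$ with entries in $\scrR_Z$. Finding it is a linear approximation problem, and $E_d(F)=\min_{|Z|\le d}E(F;Z)$.
\end{itemize}

Our question is the following. \emph{If the sketches of width $k$ are well approximated in degree $d$, in which degree is $F$ well approximated?} Splitting the entries into groups of $k$ and multiplying the denominators gives the degree $\lceil st/k\rceil d$. We know of no earlier bound of this kind for \eqref{eq:minimax} that is independent of $st$.

The closest work is algorithmic. The surrogate AAA method of Elsworth and G\"uttel \cite{elgu:2019} takes the denominator from a single probe, and the experiments in \cite{gogu:2021} show that it can lose much accuracy. The sketchAAA method of G\"uttel, Kressner and Vandereycken \cite{gukv:2024} uses several probes and does far better. Its analysis rests on random estimates of the norm of a residual. Shao and Nakatsukasa \cite{shna:2026} study the convergence of the poles obtained from sketched resolvents. A difficulty for any general guarantee is that the denominator is fitted to the sketch, so that the residual is not independent of it. In fact, Theorem \ref{thm:sharp} shows that for $k\le d$ no error bound proportional to the tolerance can hold unless the degree is raised. On the scalar side, it is a classical observation that free poles often converge twice as fast as prescribed ones. Trefethen \cite{tref:2026} surveys this ``factor of 2'' and reports that doubling each pole restores lost digits in AAA-least squares solvers. The case $k=1$ of our results is a general form of this factor.

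{\bf Contributions}.
The answer to the question is the degree
\begin{equation}\label{eq:D}
D:=d+\lfloor d/k\rfloor .
\end{equation}
\begin{enumerate}
\item[1)] From an approximant $R$ of a sketch, with a pole set $Z$ of size at most $d$, we construct a pole set $Z^+\supseteq Z$ of size at most $D$. The construction uses only $R$ and $\scrD$.
\item[2)] For any $F$ and any tolerance $\epsilon$, a Gaussian $S$ satisfies, with probability at least $1-\delta$,
\[
\|SF-R\|_{\scrD}\le\epsilon\quad\Longrightarrow\quad E(F;Z^+)\le 2000\,d^2\,\delta^{-\frac12-\frac1k}\,\epsilon
\]
for all $R$ of degree $d$ at once (Theorem \ref{thm:random}). It therefore does not matter which algorithm produced $R$.
\item[3)] If $\sigma_{k,d}(F)$ is the supremum of $E_d(SF)$ over all contractions $S$ into $\bbC^k$, then
\[
\frac{E_D(F)}{1700\sqrt k\,d^{5/2}}\le\sigma_{k,d}(F)\le E_d(F).
\]
The same holds for every other norm on $\bbC^{s\times t}$ (Theorem \ref{thm:worst}).
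\item[4)] On every continuum, statement 2) fails with $D-1$ poles, however they are chosen and whatever constant is allowed. When $k$ divides $d$, statement 3) fails in degree $D-k-1$, already for $k+1$ entries (Theorems \ref{thm:sharp} and \ref{thm:sharpworst}).
\end{enumerate}

A formal calculation indicates where \eqref{eq:D} comes from. Suppose that $\bff=SF$ equals $P/q$ exactly, with $P$ and $q$ depending smoothly on $S$. Moving the $i$th probe in the direction of another probe $h$ gives $hq\be_i+\bff\dot q=\dot P$. By a dimension count, there is a nonzero polynomial vector $\bp$ of degree $\lfloor d/k\rfloor$ for which $\bp^{\T}\bff$ is a polynomial. Then $hqp_i$ is a polynomial for every $h$, so $qp_i$ is a common denominator. Here $q$ and $\bp$ play the roles of the Hermite--Pad\'e polynomials of types II and I \cite{mahl:1968}. Actual approximants are neither exact nor smooth in $S$, and our proofs replace the differentiation by determinant estimates for Hankel operators.

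Section \ref{sec:completion} constructs $Z^+$. Section \ref{sec:hankel} reduces the error with these poles to a single operator quantity, which is estimated on average in Section \ref{sec:random} and at an extremal sketch in Section \ref{sec:worst}. Section \ref{sec:sharp} contains the lower bounds, and Section \ref{sec:conclude} lists what remains open.

{\bf Notation}. Throughout, $d\ge1$ and $1\le k\le d+1$. Wider sketches are covered by discarding probes, since $D=d$ already for $k=d+1$. Vectors carry the Euclidean norm and are treated as matrices with one column, and $\be_1,\dots,\be_k$ is the standard basis of $\bbC^k$. We write $\bbD$ for the open unit disk, $\bbT$ for the unit circle, $H^2$ and $H^\infty$ for the Hardy spaces, and $H^2_-=L^2(\bbT)\ominus H^2$. For an operator $A$ between Hilbert spaces, $A^*$, $\|A\|$ and $\|A\|_1$ are its adjoint, norm and trace norm. Inner products are linear in the first argument.

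\section{The completion of a pole set}\label{sec:completion}
Let $\Omega_1,\Omega_2,\dots$ be the components of $\overline{\bbC}\setminus\scrD$. They are simply connected because $\scrD$ is a continuum, and we fix conformal maps $\psi_j$ of $\bbD$ onto $\Omega_j$. If $r$ is rational with no poles on $\scrD$, then $r\circ\psi_j$ has finitely many poles in $\bbD$ and is bounded near $\bbT$.

\begin{definition}\label{def:completion}
Let $Z$ be a pole set and $R\in\scrR_Z^k$. For each $j$, let $d_j=|Z\cap\Omega_j|$ and $m_j=\lfloor d_j/k\rfloor$, and proceed as follows.
\begin{itemize}
\item[(i)] Choose $\bp_j\in\bbP_{m_j}^k$, nowhere zero on $\bbT$, such that $\bp_j^{\T}(R\circ\psi_j)$ has no poles in $\bbD$.
\item[(ii)] Choose $\chi_j\in\bbP_{m_j}$, without zeros in $\overline{\bbD}$, such that $|\chi_j|=\|\bp_j\|_2$ on $\bbT$.
\item[(iii)] Add to $Z$ the images under $\psi_j$ of the zeros of $\chi_j^\sharp(\zeta):=\zeta^{m_j}\overline{\chi_j(1/\bar\zeta)}$.
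\end{itemize}
Any multiset $Z^+$ obtained in this way is a \emph{completion} of $(R,Z)$.
\end{definition}

\begin{lemma}\label{lem:completion}
Completions exist and satisfy $|Z^+|\le|Z|+\lfloor|Z|/k\rfloor$. For each completion and each $j$, there are $\bu_j,\bw_j\in(H^\infty)^k$ such that
\begin{itemize}
\item[(a)] $\|\bu_j\|_2=\|\bw_j\|_2=1$ on $\bbT$;
\item[(b)] $\bu_j^{\T}(R\circ\psi_j)\in H^\infty$;
\item[(c)] $\bu_j^{\T}\bw_j$ is a finite Blaschke product whose zeros are mapped by $\psi_j$ to the poles added in $\Omega_j$.
\end{itemize}
\end{lemma}
\begin{proof}
Removing the poles in (i) imposes $d_j$ homogeneous linear conditions on $k(m_j+1)>d_j$ coefficients, so there is a nonzero solution. Common zeros of its components on $\bbT$ can be divided out. Step (ii) is the Fej\'er--Riesz factorization. The polynomial $\chi_j^\sharp$ has degree exactly $m_j$ and all its zeros lie in $\bbD$. Hence $\sum_jm_j\le\lfloor|Z|/k\rfloor$ poles are added.

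Put $\bp_j^\sharp(\zeta)=\zeta^{m_j}\overline{\bp_j(1/\bar\zeta)}$, $\bu_j=\bp_j/\chi_j$ and $\bw_j=\bp_j^\sharp/\chi_j$. Then (a) and (b) hold by construction. On $\bbT$ we have $\bp_j^{\T}\bp_j^\sharp=\zeta^{m_j}|\chi_j|^2=\chi_j\chi_j^\sharp$. Thus $\bu_j^{\T}\bw_j=\chi_j^\sharp/\chi_j$, which gives (c).
\end{proof}

\begin{example}\label{ex:double}
If $R$ has simple poles $z_\ell\in\bbC$ with residue vectors $\bc_\ell$, the conditions in (i) are $\bp_j(\psi_j^{-1}(z_\ell))^{\T}\bc_\ell=0$ for $z_\ell\in\Omega_j$. If $k=1$ and $Z$ consists exactly of the poles of $R$, then the zeros of $\bp_j$ are the preimages of these poles, and $\chi_j^\sharp$ is a constant multiple of $\bp_j$. In this case the completion doubles every pole. If $k>|Z|$, then $Z^+=Z$.
\end{example}

\section{Hankel operators on a continuum}\label{sec:hankel}
Each $\psi_j$ has radial limits almost everywhere on $\bbT$ \cite[Chapter 1]{pomm:1992}, and they lie in $\partial\Omega_j\subseteq\scrD$. Hence a continuous $\bff:\scrD\to\bbC^k$ gives bounded measurable functions $\bff\circ\psi_j$ on $\bbT$. We regard a family of functions indexed by $j$ as one function on a disjoint union of circles. In particular, we write $\psi,\bu,\bw$ for the families above, and $\int$ for the sum over $j$ of the means over $\bbT$.

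Let $\scrH=\bigoplus_jH^2$ and $\scrH_-=\bigoplus_jH^2_-$, and let $\Pi_-$ be the componentwise orthogonal projection onto $\scrH_-$. The Hankel operator of $\bff$ is
\[
\Gamma(\bff):\scrH\to\scrH_-^k,\qquad \Gamma(\bff)v=\Pi_-\big((\bff\circ\psi)v\big).
\]
It is linear in $\bff$, and $\|\Gamma(\bff)\|\le\|\bff\|_{\scrD}$. For a pole set $Z$, let $\theta_Z$ be the family of Blaschke products with zeros $\psi_j^{-1}(Z\cap\Omega_j)$. Multiplication by $\theta_Z$ is an isometry of $\scrH$ whose range has codimension $|Z|$. If $R\in\scrR_Z^k$, then $(R\circ\psi)\theta_Z$ is bounded and analytic, and therefore
\begin{equation}\label{eq:kronecker}
\Gamma(R)\theta_Z=0,\qquad\rank\Gamma(R)\le|Z|.
\end{equation}

\subsection{From Hankel norms to uniform errors}
The first lemma controls a rational function on $\scrD$ with no regularity assumption on $\scrD$. Estimates of this kind go back to Gonchar and Grigoryan \cite{gogr:1976}. The proof combines Koebe's theorem with the standard argument for the easy half of Peller's description of trace class Hankel operators \cite[Chapter 6]{pell:2003}.

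\begin{lemma}\label{lem:osc}
If $g$ is a scalar rational function with no poles on $\scrD$, then
\[
|g(x)-g(x')|\le\frac{32}{\pi}\|\Gamma(g)\|_1,\qquad\forall x,x'\in\scrD.
\]
\end{lemma}
\begin{proof}
Let $x\ne x'$. The function $\varphi_j=(\psi_j-x)/(\psi_j-x')$ is analytic, univalent and zero-free in $\bbD$. By Koebe's one-quarter theorem, $L_j:=\varphi_j'/\varphi_j$ satisfies $(1-|\zeta|^2)|L_j(\zeta)|\le4$. The residue theorem on $\overline\bbC$, applied to $g(z)\,{\rm d}\log\frac{z-x}{z-x'}$, gives
\[
g(x')-g(x)=\sum_jI_j,\qquad I_j:=\text{the sum of the residues of }(g\circ\psi_j)L_j\text{ in }\bbD.
\]
Fix $j$ and write $L_j=\sum_n\lambda_n\zeta^n$. Let $\sum_{n\ge0}\gamma_n\zeta^{-n-1}$ be the sum of the principal parts of $g\circ\psi_j$. The $\gamma_n$ decay geometrically, $I_j=\sum_n\gamma_n\lambda_n$, and $[\gamma_{i+\ell}]_{i,\ell\ge0}$ is the matrix of the $j$th block $\Gamma_j$ of $\Gamma(g)$. With ${\rm d}A$ the normalized area measure on $\bbD$,
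\[
\int_{\bbD}L_j(\zeta)\bar\zeta^n(1-|\zeta|^2)\,{\rm d}A=\frac{\lambda_n}{(n+1)(n+2)}.
\]
Define $b_i$ by $(1-\zeta)^{-3/2}=\sum_ib_i\zeta^i$, so that $2\sum_{i+\ell=n}b_ib_\ell=(n+1)(n+2)$. It follows that
\begin{equation}\label{eq:Ij}
|I_j|\le4\int_{\bbD}\Big|\sum_n(n+1)(n+2)\gamma_n\bar\zeta^n\Big|\,{\rm d}A
=8\int_{\bbD}\Big|\sum_{i,\ell}\gamma_{i+\ell}b_ib_\ell\zeta^{i+\ell}\Big|\,{\rm d}A.
\end{equation}
By Wallis' product, $b_i^2/(i+1)$ increases to $4/\pi$. Hence every unit vector $(\xi_i)\in\ell^2$ satisfies
\[
\int_{\bbD}\Big|\sum_i\xi_ib_i\zeta^i\Big|^2{\rm d}A=\sum_i\frac{|\xi_i|^2b_i^2}{i+1}\le\frac4\pi .
\]
Insert the singular value decomposition of $\Gamma_j$ into \eqref{eq:Ij} and apply the Cauchy--Schwarz inequality to each term. This gives $|I_j|\le\frac{32}{\pi}\|\Gamma_j\|_1$, and we sum over $j$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $|Z|\le2d$. Every continuous $h:\scrD\to\bbC$ satisfies
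\begin{equation}\label{eq:dist}
E(h;Z)\le32\,d\,\big(\|\Gamma(h)\theta_Z\|+E_d(h)\big).
\end{equation}
Moreover, there is a linear map $\Lambda_Z$ into $\scrR_Z$ such that, for all these $h$,
\begin{equation}\label{eq:proj}
\|h-\Lambda_Zh\|_{\scrD}\le100\,d^{3/2}\big(\|\Gamma(h)\theta_Z\|+E_d(h)\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $r$ be a minimax approximant of $h$ of degree $d$, and put $\gamma=\|\Gamma(h)\theta_Z\|+E_d(h)$. Then $\|\Gamma(r)\theta_Z\|\le\gamma$. By Nehari's theorem \cite[Chapter 1]{pell:2003}, the norm of a scalar Hankel operator is the distance from its symbol to $H^\infty$, and this distance is attained. Applying it to the symbol $(r\circ\psi)\theta_Z$, we obtain a family $\nu$ of $H^\infty$ functions with
\[
|r\circ\psi-\nu/\theta_Z|\le\gamma\quad\text{almost everywhere on each circle.}
\]
The function $(\nu/\theta_Z)\circ\psi^{-1}$ is meromorphic on $\overline\bbC\setminus\scrD$ with poles in $Z$. Let $\wtd r\in\scrR_Z$ be the sum of its principal parts. Then $\nu/\theta_Z-\wtd r\circ\psi$ belongs to $H^\infty$ in each disk, so $\|\Gamma(r-\wtd r)\|\le\gamma$. Also $\rank\Gamma(r-\wtd r)\le3d$ by \eqref{eq:kronecker}. By Lemma \ref{lem:osc}, $r-\wtd r$ differs from a constant by at most $\frac{96}{\pi}d\gamma\le31d\gamma$ on $\scrD$. Since constants belong to $\scrR_Z$ and $\|h-r\|_{\scrD}\le\gamma$, we obtain \eqref{eq:dist}.

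By the Kadec--Snobar theorem \cite{kasn:1971}, an $N$-dimensional subspace of a Banach space is the range of a projection of norm at most $\sqrt N$. Let $\Lambda_Z$ be such a projection of the continuous functions on $\scrD$ onto $\scrR_Z$. Then $\|h-\Lambda_Zh\|_{\scrD}\le(1+\sqrt{2d+1})E(h;Z)\le3\sqrt d\,E(h;Z)$.
\end{proof}

\subsection{The effect of the extra poles}
Fix $\epsilon>0$. For bounded operators $A,B$ between the same two Hilbert spaces, define
\begin{equation}\label{eq:bracket}
[B]_A:=\sup\big\{|\langle Bv,y\rangle|\ :\ \|v\|\le1,\ \|y\|\le1,\ \|Av\|\le\epsilon,\ \|A^*y\|\le\epsilon\big\}.
\end{equation}
This measures $B$ between the approximate kernel and the approximate cokernel of $A$. It is the supremum over nonzero $v,y$ of
\[
\frac{|\langle Bv,y\rangle|}{\max\{\|v\|,\|Av\|/\epsilon\}\,\max\{\|y\|,\|A^*y\|/\epsilon\}},
\]
so it is lower semicontinuous, and hence measurable, in $(A,B)$. For continuous $\bff:\scrD\to\bbC^k$ and $h:\scrD\to\bbC$, put
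\[
\Xi(\bff,h):=\sum_{i=1}^k\,[\Gamma(h\be_i)]_{\Gamma(\bff)}^2 .
\]
The next lemma is the reason for Definition \ref{def:completion}. Note that its right-hand side does not involve $R$.

\begin{lemma}\label{lem:key}
Let $R\in\scrR_Z^k$ satisfy $\|\bff-R\|_{\scrD}\le\epsilon$, and let $Z^+$ be a completion of $(R,Z)$. Then every continuous $h:\scrD\to\bbC$ satisfies
\[
\|\Gamma(h)\theta_{Z^+}\|^2\le\Xi(\bff,h).
\]
\end{lemma}
\begin{proof}
Let $\bu=[u_1,\dots,u_k]^{\T}$ and $\bw=[w_1,\dots,w_k]^{\T}$ be the families from Lemma \ref{lem:completion}. Unimodular constants do not affect the assertion, so by (c) we may take $\theta_{Z^+}=\theta_Z\bu^{\T}\bw$. Given unit vectors $v\in\scrH$ and $y\in\scrH_-$, set
\[
v_i=\theta_Zw_iv\in\scrH,\qquad\wtd y=\bar\bu\,y\in\scrH_-^k.
\]
By (a), $\sum_i\|v_i\|^2=1$ and $\|\wtd y\|=1$. By \eqref{eq:kronecker}, $\Gamma(R)v_i=0$. By (b), for every $v'\in\scrH$,
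\[
\langle\Gamma(R)v',\wtd y\rangle=\int\bu^{\T}(R\circ\psi)\,v'\,\bar y=0,
\]
so $\Gamma(R)^*\wtd y=0$. As $\|\Gamma(\bff)-\Gamma(R)\|\le\epsilon$, we conclude that $\|\Gamma(\bff)v_i\|\le\epsilon\|v_i\|$ and $\|\Gamma(\bff)^*\wtd y\|\le\epsilon$. Finally,
\[
\langle\Gamma(h)\theta_{Z^+}v,y\rangle=\sum_{i=1}^k\int(h\circ\psi)\,\theta_Zw_iv\,u_i\bar y=\sum_{i=1}^k\langle\Gamma(h\be_i)v_i,\wtd y\rangle .
\]
The modulus of the last sum is at most $\sum_i[\Gamma(h\be_i)]_{\Gamma(\bff)}\|v_i\|\le\Xi(\bff,h)^{1/2}$.
\end{proof}

\section{The error bound for a random sketch}\label{sec:random}
If $A$ has maximal rank in a linear space of complex matrices, then every $B$ in that space maps the kernel of $A$ into its range. This observation of Flanders \cite{flan:1962} says that \eqref{eq:bracket} vanishes when $\epsilon=0$. We need quantitative forms of it, and we obtain them from a regularized determinant.

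\subsection{A determinant estimate and its average}
For $\tau>0$ and a finite-dimensional subspace $\scrY$ of the domain of $A$, let $V_\tau(A,\scrY)$ be the determinant, in an orthonormal basis of $\scrY$, of the Hermitian form $\|Av\|^2+\tau^2\|v\|^2$. Define
\[
\kappa_\tau(A,B,\scrY):=\partial_z\partial_{\bar z}\log V_\tau(A+zB,\scrY)\big|_{z=0}.
\]

\begin{lemma}\label{lem:curv}
The number $\kappa=\kappa_\tau(A,B,\scrY)$ is nonnegative. If $v\in\scrY$ and $y$ satisfy $\|v\|,\|y\|\le1$ and $\|Av\|,\|A^*y\|\le\tau$, then
\[
|\langle Bv,y\rangle|\le2\tau\sqrt\kappa .
\]
\end{lemma}
\begin{proof}
Write $Mv=(Av,\tau v)$ and $M'v=(Bv,0)$. Choose a basis $\{v_\ell\}$ of $\scrY$ for which the $Mv_\ell$ are orthonormal. This changes the determinant only by a constant factor. The Gram matrix of the vectors $(M+zM')v_\ell$ is $I+zX+\bar zX^*+|z|^2W$, where $X_{i\ell}=\langle M'v_\ell,Mv_i\rangle$ and $W_{i\ell}=\langle M'v_\ell,M'v_i\rangle$. Hence
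\[
\kappa=\tr W-\tr(X^*X)=\sum_\ell\dist(M'v_\ell,M\scrY)^2 .
\]
It follows that $\dist(M'v,M\scrY)\le\sqrt\kappa\,\|Mv\|\le\sqrt{2\kappa}\,\tau$. The vector $(y,-A^*y/\tau)$ is orthogonal to $M\scrY$ and has norm at most $\sqrt2$. The inner product of $M'v$ with it is $\langle Bv,y\rangle$, and the bound follows.
\end{proof}

We now average over rotations that mix the $k$ probes of the sketch with one further probe.

\begin{lemma}\label{lem:average}
Let $\bg:\scrD\to\bbC^{k+1}$ be continuous with $E_{2d}(\bg)\le\sqrt2\,\epsilon$, and let $U$ be a Haar-distributed unitary matrix of order $k+1$. Let $\bff$ consist of the first $k$ components of $U\bg$, and let $h$ be the last one. Then
\[
\bbE\,\Xi(\bff,h)\le81\,d\,\epsilon^2 .
\]
\end{lemma}
\begin{proof}
Choose $\wtd\bg\in\scrR_Z^{k+1}$ with $|Z|\le2d$ and $\|\bg-\wtd\bg\|_{\scrD}\le\sqrt2\,\epsilon$. Split $U\wtd\bg$ into $\wtd\bff$ and $\wtd h$ in the same way, and put
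\[
\scrY=\scrH\ominus\theta_Z\scrH,\quad\tau=(1+\sqrt2)\epsilon,\quad A=\Gamma(\wtd\bff),\quad B_i=\Gamma(\wtd h\be_i),\quad\kappa_i=\kappa_\tau(A,B_i,\scrY).
\]
The space $\scrY$ does not depend on $U$ and has dimension at most $2d$. By \eqref{eq:kronecker}, $A$ and $B_i$ vanish on $\scrY^\perp$.

Let $v,y$ be admissible in the definition of $[\Gamma(h\be_i)]_{\Gamma(\bff)}$. Then $\|Av\|,\|A^*y\|\le\tau$. Apply Lemma \ref{lem:curv} to the projection of $v$ onto $\scrY$, and use $\|\Gamma(h\be_i)-B_i\|\le\sqrt2\,\epsilon$. This gives
\begin{equation}\label{eq:bracketkappa}
[\Gamma(h\be_i)]_{\Gamma(\bff)}\le\sqrt2\,\epsilon+2\tau\sqrt{\kappa_i}.
\end{equation}

We claim that $\bbE\sum_i\kappa_i\le2d$. Let $T_1,\dots,T_{k+1}$ be the restrictions to $\scrY$ of the Hankel operators of the components of $U\wtd\bg$, and let
\[
N(U)=\tau^2I+\sum_{\ell=1}^kT_\ell^*T_\ell,\qquad\text{so that}\quad\det N(U)=V_\tau(A,\scrY).
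\]
Fix $i\le k$. Let $G_z$ be the unitary matrix that acts on the coordinates $i$ and $k+1$ by
\[
\frac1{\sqrt{1+|z|^2}}\begin{bmatrix}1&z\\-\bar z&1\end{bmatrix}
\]
and fixes the others. Passing from $N(U)$ to $N(G_zU)$ replaces $T_i^*T_i$ by
\[
(T_i+zT_{k+1})^*(T_i+zT_{k+1})-|z|^2T_i^*T_i+O(|z|^3).
\]
Therefore
\[
\partial_z\partial_{\bar z}\log\det N(G_zU)\big|_{z=0}=\kappa_i-\tr\big(N(U)^{-1}T_i^*T_i\big).
\]
By invariance of the Haar measure, $\bbE\log\det N(G_zU)$ does not depend on $z$. The integrand is smooth in $(z,U)$ and the group is compact, so the left-hand side has mean zero. Summing over $i$ yields
\[
\bbE\sum_{i=1}^k\kappa_i=\bbE\tr\big(I-\tau^2N(U)^{-1}\big)\le\dim\scrY\le2d,
\]
as claimed. Now \eqref{eq:bracketkappa}, Minkowski's inequality and $k\le2d$ give
\[
\big(\bbE\,\Xi(\bff,h)\big)^{1/2}\le\sqrt{2k}\,\epsilon+2\tau\sqrt{2d}\le(6+2\sqrt2)\sqrt d\,\epsilon\le9\sqrt d\,\epsilon.\qedhere
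\]
\end{proof}

\subsection{One sketch determines a common denominator}
\begin{theorem}[Error bound for a Gaussian sketch]\label{thm:random}
Let $\scrD$ be a continuum, let $F:\scrD\to\bbC^{s\times t}$ be continuous, and fix $\epsilon>0$ and $0<\delta<1$. With probability at least $1-\delta$, a Gaussian $S:\bbC^{s\times t}\to\bbC^k$ has the following property. For every pole set $Z$ with $|Z|\le d$, every $R\in\scrR_Z^k$ with $\|SF-R\|_{\scrD}\le\epsilon$, and every completion $Z^+$ of $(R,Z)$,
\begin{equation}\label{eq:random}
E_{d+\lfloor d/k\rfloor}(F)\le E(F;Z^+)\le2000\,d^2\,\delta^{-\frac12-\frac1k}\,\epsilon .
\end{equation}
\end{theorem}
\begin{proof}
The first inequality follows from Lemma \ref{lem:completion}. For the second, let $\bff=SF$, let $h$ be a further Gaussian probe of $F$ independent of $S$, and put $\alpha=\Prob\{E_d(h)\le\epsilon\}$. The components of $\bff$ are independent copies of $h$, so $\Prob\{E_d(\bff)\le\epsilon\}\le\alpha^k$. If $\alpha^k\le\delta$, then with probability at least $1-\delta$ no $R$ meets the tolerance, and there is nothing to prove. We may thus assume $\alpha>\delta^{1/k}$.

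Let $\bg$ be the vector formed by $\bff$ and $h$. Define $\Xi_0=\Xi(\bff,h)$ if $E_{2d}(\bg)\le\sqrt2\,\epsilon$, and $\Xi_0=0$ otherwise. Multiplication by a unitary matrix changes neither the law of $\bg$ nor the value $E_{2d}(\bg)$. Hence Lemma \ref{lem:average} gives $\bbE\,\Xi_0\le81d\epsilon^2$. By Markov's inequality, with probability at least $1-\delta$ the map $S$ satisfies
\begin{equation}\label{eq:goodS}
\bbE\,[\,\Xi_0\mid S\,]\le81\,d\,\epsilon^2/\delta .
\end{equation}

Fix such an $S$, and let $Z$, $R$ and $Z^+$ be as in the statement. Only $h$ is random from now on. By \eqref{eq:goodS}, the event $\Xi_0>162d\epsilon^2/(\alpha\delta)$ has probability at most $\alpha/2$. So, with probability at least $\alpha/2$,
\[
E_d(h)\le\epsilon\qquad\text{and}\qquad\Xi_0\le\frac{162\,d\,\epsilon^2}{\alpha\delta}.
\]
On this event, $R$ and a minimax approximant of $h$ together show that $E_{2d}(\bg)\le\sqrt2\,\epsilon$. Thus $\Xi(\bff,h)=\Xi_0$. Since $|Z^+|\le2d$, Lemma \ref{lem:key} and \eqref{eq:proj} give
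\[
\|h-\Lambda_{Z^+}h\|_{\scrD}\le100\,d^{3/2}\Big(13\sqrt{\frac d{\alpha\delta}}+1\Big)\epsilon\le\frac{1400\,d^2\epsilon}{\sqrt{\alpha\delta}}=:\mu .
\]

Let $\Lambda_{Z^+}$ act on $F$ entry by entry, and fix $x\in\scrD$. The map $\Lambda_{Z^+}$ is linear and does not depend on $h$. Hence $(h-\Lambda_{Z^+}h)(x)$ is a centered complex Gaussian variable with variance
\[
\omega^2=\|F(x)-(\Lambda_{Z^+}F)(x)\|_{\F}^2 .
\]
If $\omega>0$, its modulus is at most $\mu$ with probability $1-\exp(-\mu^2/\omega^2)\le\mu^2/\omega^2$. We have shown that this probability is at least $\alpha/2$. Consequently
\[
\omega\le\mu\sqrt{2/\alpha}\le\frac{2000\,d^2\epsilon}{\alpha\sqrt\delta}.
\]
As $x$ is arbitrary and $\alpha>\delta^{1/k}$, this proves \eqref{eq:random}.
\end{proof}

Once $Z^+$ is known, few values of the full matrix are needed. Interpolation in $\scrR_{Z^+}$ at Fekete points of that space has Lebesgue constant at most $D+1$. So at most $D+1$ evaluations of $F$ give an approximant with error at most $(D+2)E(F;Z^+)$.

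\section{The error bound over all sketches}\label{sec:worst}
In this section $\bbC^{s\times t}$ carries an arbitrary norm $\|\cdot\|$, which replaces the Frobenius norm in the definition of $E_d(F)$. Sketches keep the Euclidean norm. Define
\[
\sigma_{k,d}(F):=\sup\big\{E_d(SF)\ :\ S:\bbC^{s\times t}\to\bbC^k\text{ linear},\ \|SX\|_2\le\|X\|\ \ \forall X\big\}.
\]
Clearly $\sigma_{k,d}(F)\le E_d(F)$. For the converse, we select a sketch by the maximal-volume principle familiar from low-rank approximation \cite{goty:2001}. Recall that a set is balanced if it is stable under multiplication by complex numbers of modulus at most one.

\begin{lemma}\label{lem:maxvol}
Let $\scrK$ be a nonempty bounded convex balanced set of operators from $\scrH$ to a Hilbert space. Suppose that each of them is within $\epsilon>0$ of an operator of rank at most $d$. Then some $A_0\in\scrK$ satisfies
\[
[B]_{A_0}\le8(d+1)\epsilon,\qquad\forall B\in\scrK.
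\]
\end{lemma}
\begin{proof}
Let $V^*$ be the supremum of $V_\epsilon(A,\scrY)$ over $A\in\scrK$ and $\dim\scrY=d$. It is positive and finite. If $A\in\scrK$ and $\dim\scrY=d+1$, then $\scrY$ contains a unit vector $v'$ with $\|Av'\|\le\epsilon$. Fischer's determinant inequality, applied to $v'$ and its orthogonal complement in $\scrY$, gives
\begin{equation}\label{eq:fischer}
V_\epsilon(A,\scrY)\le2\epsilon^2V^*.
\end{equation}
Since ${\rm e}^2<8$, we can choose $A_0\in\scrK$ and $\scrY_0$ of dimension $d$ with $V_\epsilon(A_0,\scrY_0)\ge{\rm e}^2V^*/8$.

Let $B\in\scrK$, and let $v,y$ be admissible in the definition of $[B]_{A_0}$. Take a space $\scrY$ of dimension $d+1$ that contains $\scrY_0$ and $v$, and put $\Delta(z)=V_\epsilon(A_0+zB,\scrY)$. The form that defines $\Delta(0)$ dominates $\epsilon^2\|\cdot\|^2$, so its Schur complement with respect to $\scrY_0$ is at least $\epsilon^2$. Hence $\Delta(0)\ge{\rm e}^2\epsilon^2V^*/8$. On the other hand, $(A_0+zB)/(1+|z|)\in\scrK$, and \eqref{eq:fischer} gives
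\[
\Delta(z)\le(1+|z|)^{2(d+1)}\,2\epsilon^2V^*\le2{\rm e}^2\epsilon^2V^*\le16\Delta(0)\qquad\text{for }|z|=\frac1{d+1}.
\]
Let $\xi(z)$ be the exterior product of the vectors $((A_0+zB)v_\ell,\epsilon v_\ell)$, where $\{v_\ell\}$ is an orthonormal basis of $\scrY$. Then $\xi$ is a polynomial with values in a Hilbert space, and $\Delta=\|\xi\|^2$. By Cauchy's estimate,
\[
\kappa_\epsilon(A_0,B,\scrY)=\frac{\|\xi'(0)\|^2}{\|\xi(0)\|^2}-\frac{|\langle\xi'(0),\xi(0)\rangle|^2}{\|\xi(0)\|^4}\le16(d+1)^2 .
\]
Lemma \ref{lem:curv} with $\tau=\epsilon$ now yields $|\langle Bv,y\rangle|\le8(d+1)\epsilon$.
\end{proof}

\begin{theorem}[Error bound over all sketches]\label{thm:worst}
For every continuum $\scrD$, every norm on $\bbC^{s\times t}$ and every continuous $F:\scrD\to\bbC^{s\times t}$,
\begin{equation}\label{eq:worst}
E_{d+\lfloor d/k\rfloor}(F)\le1700\sqrt k\,d^{5/2}\,\sigma_{k,d}(F).
\end{equation}
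\end{theorem}
\begin{proof}
Let $\epsilon>\sigma_{k,d}(F)$. By \eqref{eq:kronecker}, Lemma \ref{lem:maxvol} applies to the set $\scrK$ of operators $\Gamma(SF)$, where $S$ runs through the contractions. It provides $A_0=\Gamma(\bff)$ for some sketch $\bff$. Choose $R\in\scrR_Z^k$ with $|Z|\le d$ and $\|\bff-R\|_{\scrD}\le\epsilon$, and let $Z^+$ be a completion of $(R,Z)$.

Let $\phi$ be a linear functional on $\bbC^{s\times t}$ of norm at most one, and put $h=\phi\circ F$. Each map $X\mapsto\phi(X)\be_i$ is a contraction. Hence $E_d(h)\le\epsilon$ and $\Gamma(h\be_i)\in\scrK$, so that $\Xi(\bff,h)\le64k(d+1)^2\epsilon^2$. Lemma \ref{lem:key} and \eqref{eq:proj} give
\[
\|\phi\circ(F-\Lambda_{Z^+}F)\|_{\scrD}=\|h-\Lambda_{Z^+}h\|_{\scrD}\le100\,d^{3/2}\big(8\sqrt k(d+1)+1\big)\epsilon\le1700\sqrt k\,d^{5/2}\epsilon .
\]
Take the supremum over $\phi$ and let $\epsilon$ decrease to $\sigma_{k,d}(F)$.
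\end{proof}

For $k=1$ the argument also applies to infinite-dimensional classes of scalar functions. It shows that on a convex balanced class a free pole is worth at most two fixed ones, up to a polynomial factor in the error.

\begin{corollary}\label{cor:class}
Let $\mathscr F$ be a nonempty bounded convex balanced set of continuous scalar functions on $\scrD$, and let $\epsilon>0$ satisfy $E_d(h)\le\epsilon$ for all $h\in\mathscr F$. Then there is $f\in\mathscr F$ such that the pole set $Z^+$ obtained by doubling the poles of a minimax approximant of $f$ of degree $d$ satisfies
\[
E(h;Z^+)\le544\,d^2\epsilon,\qquad\forall h\in\mathscr F .
\]
\end{corollary}
\begin{proof}
Apply Lemma \ref{lem:maxvol} to $\{\Gamma(h):h\in\mathscr F\}$ and write $A_0=\Gamma(f)$. By Example \ref{ex:double} and Lemma \ref{lem:key}, $\|\Gamma(h)\theta_{Z^+}\|\le16d\epsilon$ for all $h\in\mathscr F$. Now use \eqref{eq:dist}.
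\end{proof}

\section{Optimality of the degree}\label{sec:sharp}
We return to the Frobenius norm, and write $m=\lfloor d/k\rfloor$ and $D=d+m$. After a dilation we may assume $\scrD\subseteq\overline\bbD$. Below, $c$ denotes positive constants that do not depend on the small parameter $\rho>0$.

\subsection{Random sketches}
\begin{theorem}\label{thm:sharp}
Let $F_\rho(x)=[1,\rho x,\dots,(\rho x)^D]^{\T}$. For almost every $S\in\bbC^{k\times(D+1)}$, as $\rho\to0$,
\[
E_d(SF_\rho)=O(\rho^{D+1}),\qquad\text{whereas}\qquad E_{D-1}(F_\rho)\ge c\rho^D .
\]
\end{theorem}
\begin{proof}
Let $\bg(z)=S[1,z,\dots,z^D]^{\T}$. We look for $q(z)=1+q_1z+\dots+q_{km}z^{km}$ such that the coefficients of $z^{d+1},\dots,z^{d+m}$ vanish in all $k$ components of $q\bg$. If $m=0$, take $q=1$. Otherwise this is a square linear system whose determinant is a polynomial in $S$. For the choice $g_i(z)=z^{d-(i-1)m}$, the coefficient of $z^{d+\ell}$ in $qg_i$ is $q_{(i-1)m+\ell}$, so the matrix of the system is the identity. The system is therefore solvable for almost every $S$. Then $\bg-P/q=O(z^{D+1})$ with $P/q$ of degree $d$, and $z=\rho x$ gives the first assertion.

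Now let $P/q$ be any $\bbC^{D+1}$-valued function of degree $D-1$. As $P$ has only $D$ coefficient vectors, some unit vector $\bc=[c_0,\dots,c_D]^{\T}$ satisfies $\bc^{\T}P\equiv0$. All norms on $\bbP_D$ are equivalent, and so for $\rho\le1$,
\[
\|F_\rho-P/q\|_{\scrD}\ge\Big\|\sum_{\ell=0}^Dc_\ell\rho^\ell x^\ell\Big\|_{\scrD}\ge c\rho^D.\qedhere
\]
\end{proof}

With $\epsilon=\rho^{D+1/2}$, a Gaussian sketch of $F_\rho$ can be approximated within $\epsilon$ in degree $d$ with probability tending to one, while $E_{D-1}(F_\rho)/\epsilon\to\infty$. Thus Theorem \ref{thm:random} is false with $D-1$ poles, even if the constant may depend arbitrarily on $d$, $k$, $\delta$ and $\scrD$. In particular, for $k\le d$ the poles of the sketch alone do not suffice, whichever numerators are used.

\subsection{All sketches}
For Theorem \ref{thm:worst} the exceptional sketches must be controlled as well, and a different example is needed.

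\begin{theorem}\label{thm:sharpworst}
Let $d=km$ with $m\ge1$. There are functions $F_\rho:\scrD\to\bbC^{k+1}$, analytic near $\scrD$, such that, as $\rho\to0$,
\[
\sigma_{k,d}(F_\rho)=O(\rho^{d+2m-k}),\qquad\text{whereas}\qquad E_{D-k-1}(F_\rho)\ge c\rho^{d+2m-k-1}.
\]
Hence, for each $k$, the factor $1+1/k$ in the degree in \eqref{eq:worst} cannot be lowered.
\end{theorem}
\begin{proof}
Put $n=d+2m$ and $\varphi(z)=z+z^m$. For $1\le i\le k+1$, let
\[
a_i=\varphi-i,\qquad A_i=\prod_{\ell\ne i}a_\ell\in\bbP_d .
\]
The $a_i$ have degree $m$, are pairwise coprime, and do not vanish at $0$. So there is $p_i\in\bbP_{m-1}$ with $p_iA_i\equiv z^n\pmod{a_i}$, and $p_i$ is coprime to $a_i$. Set $g_i=p_i/a_i$ and $F_\rho(x)=[g_1(\rho x),\dots,g_{k+1}(\rho x)]^{\T}$. We work in the variable $z=\rho x$.

We begin with the lower bound. Let $[P_1,\dots,P_{k+1}]^{\T}/Q$ be of degree $D-k-1$, where the coefficient vector of $Q$ has norm one. The product of the $a_i$ has degree $D$, so the linear map $Q\mapsto(p_iQ\bmod a_i)_i$ is injective on $\bbP_{D-1}$. Hence, for some $i$, the coefficient vector of $p_iQ-a_iP_i$ has norm at least $c$. This polynomial has degree at most $n-k-1$, so its maximum modulus on $\rho\scrD$ is at least $c\rho^{n-k-1}$. Since $a_iQ$ is uniformly bounded there, the lower bound follows.

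For the upper bound, let $S:\bbC^{k+1}\to\bbC^k$ be a contraction and let $\bc$ be a unit vector in its kernel. By Lagrange's identity, the map $(v_i)_i\mapsto(c_jv_i-c_iv_j)_{i<j}$ vanishes on $\bc$ and is isometric on $\bc^\perp$. So $S$ is this map followed by a contraction. It therefore suffices to approximate
\[
W=(c_jg_i-c_ig_j)_{i<j}
\]
on $\rho\scrD$ in degree $d$, with error $O(\rho^{n-k})$ uniformly in $\bc$. Let $q=\sum_\ell c_\ell A_\ell$. The functions $A_\ell g_i$ for $\ell\ne i$, and $A_ig_i-z^n/a_i$, are polynomials. Hence so is
\[
P_{ij}:=qW_{ij}-c_ic_jz^n\Big(\frac1{a_i}-\frac1{a_j}\Big)=qW_{ij}-c_ic_j\frac{(i-j)z^n}{a_ia_j}.
\]
The last expression is $O(z^d)$ at infinity, so $P_{ij}\in\bbP_d$, and
\begin{equation}\label{eq:remainder}
W_{ij}-\frac{P_{ij}}q=c_ic_j\frac{(i-j)z^n}{a_ia_jq}.
\end{equation}

It remains to deal with zeros of $q$ near the origin. We have $q=b\circ\varphi$, where $b(y)=\sum_\ell c_\ell\prod_{i\ne\ell}(y-i)$ belongs to $\bbP_k$. Its coefficient vector is bounded away from zero uniformly in $\bc$. Choose $r\in[3\rho,4\rho]$ at distance at least $\rho/(2k)$ from the moduli of the zeros of $b$. For small $\rho$ and $|y|=r$, each zero $y_0$ of $b$ satisfies $|y-y_0|\ge\rho(1+|y_0|)/(4k)$. Multiplying these inequalities gives $|b(y)|\ge c\rho^k$.

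The map $\varphi$ is conformal near $0$, and $|\varphi|\le2\rho$ on $\rho\scrD$. So the local preimage $\mathscr C$ of the circle $|y|=r$ encloses $\rho\scrD$, has length $O(\rho)$, and stays at distance at least $c\rho$ from $\rho\scrD$. By \eqref{eq:remainder}, $W-P/q=O(\rho^{n-k})$ on $\mathscr C$. Let $\wtd R$ be $P/q$ minus its principal parts at the poles inside $\mathscr C$. It is again of degree $d$. Inside $\mathscr C$, the function $W-\wtd R$ is the Cauchy integral of $W-P/q$ over $\mathscr C$. Hence $W-\wtd R=O(\rho^{n-k})$ on $\rho\scrD$, uniformly in $\bc$.
\end{proof}

\begin{example}\label{ex:sqrt}
Some power of $d$ is necessary in \eqref{eq:worst}. Let $\scrD=\overline\bbD$, $k=1$ and $F(x)=[1,x,\dots,x^{4d+1}]^{\T}$. Pekarskii's inequality \cite{peka:1988} states that $E_d(h)\le C\|h'\|_{H^1}/d$, with an absolute constant $C$, whenever $h$ is analytic in $\bbD$ and $h'\in H^1$. Every normalized probe of $F$ has $\|h'\|_{H^1}\le\|h'\|_{H^2}\le4d+1$, so $\sigma_{1,d}(F)\le5C$. A function $R$ of degree $2d$ takes its values in a subspace of dimension at most $2d+1$. The entries of $F$ are orthonormal on $\bbT$, so the mean of $\|F-R\|_2^2$ over $\bbT$ is at least $2d+1$. Thus $E_{2d}(F)\ge\sqrt{2d+1}$.
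\end{example}

\section{Concluding remarks}\label{sec:conclude}
On a continuum, the step from $k$ probes to a matrix of any size multiplies the degree of the common denominator by at most $1+1/k$, with a polynomial loss in the error (Theorems \ref{thm:random} and \ref{thm:worst}). The extra poles are determined by an approximant of one sketch. Their number is exactly optimal for a random sketch (Theorem \ref{thm:sharp}), and the factor $1+1/k$ remains optimal when all sketches are available (Theorem \ref{thm:sharpworst}). Thus one probe may supply only half of the necessary poles, while four probes supply at least four fifths of them. This is consistent with the gain from a few additional probes reported in \cite{gukv:2024}.

Three questions are not settled here. First, we do not claim that the powers of $d$ are optimal. For $k=1$, Example \ref{ex:sqrt} places the best exponent in \eqref{eq:worst} between $1/2$ and $5/2$. Second, the least possible degree in \eqref{eq:worst} is determined only up to an additive $k$, and only when $k$ divides $d$. Third, the proofs use the connectedness of $\scrD$ through the maps $\psi_j$, so the tolerance for the sketch has to hold on $\scrD$ and not just at sample points. We do not know whether the degree $d+\lfloor d/k\rfloor$ suffices for all $k$, with a polynomial loss, on the arbitrary compact and finite sets allowed in \cite{zhzh:2026}.

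\end{document}
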